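\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Risk Certificates for RIFLE under Arbitrary Missing Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RIFLE fits a ridge regressor to incomplete data by guarding against all second-moment matrices in a confidence box. Its robust training loss is then a certificate, that is, a high-probability upper bound on the test loss. The published guarantee needs every pair of variables to be observed together, and it does not say how loose the certificate is. We find the optimal rate of certification for every mechanism that is missing completely at random. After one matrix inequality per missing pattern is added to RIFLE, its level-$\alpha$ certificate is within $O((\log(1/\alpha)/n)^\gamma)$ of the best value that the observable second moments allow. The exponent $\gamma$ is rational and depends on the instance. A lower bound for all valid procedures matches this rate in $n$ and $\alpha$, instance by instance. With $d\ge2$ features, the smallest possible exponent is exactly $2^{1-d}$. We also classify the mechanisms for which $\gamma$ is always $1/2$: they are pairwise complete, decomposable, or cycles with a common core. Every other connected mechanism has an instance with $\gamma\le1/4$.
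\end{abstract}

\section{Introduction}
When studies with different questionnaires are pooled, the merged table has whole blocks of missing values, and some variables may never appear in the same row. An analyst who trains a predictor on such a table would like to report a number that the test loss is unlikely to exceed. This number should be as small as the data permit.

Deleting incomplete rows may leave no data. Imputation has to assume something about correlations that were never measured. Moment-correction methods have sharp error bounds \citep{LW,WWBS,RB}, but these concern models in which the regression vector is identified. Appendix~\ref{app:review} reviews the literature.

Baharlouei, Ogudu, Suen and Razaviyayn \citep{RIFLE} proposed RIFLE, which minimizes the worst ridge loss over entrywise confidence intervals for the second moments. Their performance guarantee \citep[Theorem~2]{RIFLE} treats bounded data in which each entry is missing with probability $p<1$. It states that the moment estimates are consistent, and that the test loss is at most the robust training loss with probability at least
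\[
1-\frac{d^2\nu}{2c^2\Delta^2n(1-p)} .
\]
Here $\nu$ bounds the variances of products of features and $c\Delta$ is the smallest half-width of an interval. The theorem gives no rate for the certificate and no comparison with other procedures. It also needs all pairs to be observed, so it does not cover the three merged datasets that motivate the method \citep[Figure~1]{RIFLE}. This paper resolves these three points.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
\item We add block constraints to RIFLE and prove finite-sample validity and a convergence rate for every mechanism that is missing completely at random (MCAR). The procedure is one semidefinite program and does not need to know the mechanism (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound at each fixed second-moment matrix, for all procedures that are valid on a sufficiently large bounded domain (Theorem~\ref{thm:lower}). Entrywise intervals alone can need quadratically more samples (Remark~\ref{rem:box}).
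\item We show that the slowest rate with $d$ features is exactly $n^{-2^{1-d}}$ (Theorem~\ref{thm:range}), and we classify the mechanisms that always allow the rate $n^{-1/2}$ (Theorem~\ref{thm:class}). For the motivating example of \citep{RIFLE}, the worst-case rate is exactly $n^{-1/4}$.
\end{enumerate}

\section{Certified Inference from Partially Observed Moments}\label{sec:frame}
Let $V=\{0,\dots,d\}$, $m=d+1$ and $z=(y,x)\in\R^V$, so that index $0$ is the target. Let $\cP_B$ be the set of distributions on $[-B,B]^V$. The rows $z^{(1)},\dots,z^{(n)}$ are i.i.d.\ from some $P\in\cP_B$, and $\Sigma=\mathbb E_P[zz^T]$. In row $t$ we see only the coordinates in a mask $O_t\subseteq V$. The masks are independent of the rows and i.i.d.\ from an arbitrary distribution $\pi$.

A set $S$ is a \emph{face} if $\Pr(S\subseteq O_1)>0$, and $\cS$ is the family of faces. We assume that every singleton is a face. The two-element faces are the edges of a graph $G$ on $V$. An entry $(i,j)$ is \emph{observable} if $\{i,j\}\in\cS$. For a symmetric matrix $M$, let $\|M\|_G$ be the largest absolute value of an observable entry, $\|M\|$ the operator norm, and $M_S$ the principal submatrix on $S$.

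Fix $\lambda>0$. For $M\succeq0$ with feature block $C_M$ and feature--target column $b_M$, put
\[
L(\theta,M)=\theta^TC_M\theta-2b_M^T\theta+\lambda\|\theta\|^2,\qquad
g(M)=\min_\theta L(\theta,M)=-b_M^T(C_M+\lambda I)^{-1}b_M .
\]
Thus $L(\theta,\Sigma)$ is the test loss of \citep{RIFLE}. The function $g$ is smooth and concave, and $-M_{00}\le g(M)\le0$. A procedure, possibly randomized, that returns a pair $(\hat\theta,U)$ is \emph{$\alpha$-valid} if
\[
\Pr\big(L(\hat\theta,\Sigma)\le U\big)\ge1-\alpha\qquad\text{for every }P\in\cP_B .
\]
Throughout, $0<\alpha\le1/16$ and $\tau=\min\{1,\log(1/\alpha)/n\}$.

The observable moments place $\Sigma$ in the compact set of \emph{completions}
$\cC=\{M\succeq0:\|M-\Sigma\|_G=0\}$. Our benchmark is the robust loss that one could certify if these moments were known exactly:
\begin{equation}\label{eq:v}
\bar L(\theta)=\max_{M\in\cC}L(\theta,M),\qquad v=\min_\theta\bar L(\theta)=\max_{M\in\cC}g(M).
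\end{equation}
The last equality is the saddle-point identity \eqref{eq:saddle} below. Let $\theta^\circ$ minimize $\bar L$. If $G$ is complete, then $\cC=\{\Sigma\}$, $\theta^\circ$ is the population ridge regressor, and $v$ is its test loss.

The rate at which $U$ can approach $v$ depends on which linear relations can be checked within a single row. Let $K\subseteq\R^V$ be the span of the kernels of all $\Sigma_S$, $S\in\cS$, with vectors padded by zeros. Define
\begin{equation}\label{eq:omega}
\cN(\epsilon)=\{M\succeq0:\ MK=0,\ \|M-\Sigma\|_G\le\epsilon\},\qquad
\omega(\epsilon)=\max_{M\in\cN(\epsilon)}g(M)-v .
\end{equation}

\begin{lemma}\label{lem:gamma}
If $v<0$, there is a rational number $\gamma=\gamma(\Sigma,\cS,\lambda)\in(0,1/2]$ such that $\omega(\epsilon)\asymp\epsilon^{2\gamma}$ on $(0,1]$.
\end{lemma}

Appendix~\ref{app:proofs} contains the proofs of this lemma and of all the theorems. In the excluded case $v=0$, the pair $(\hat\theta,U)=(0,0)$ is valid and has no gap.

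\section{Robust Linear Regression under Arbitrary Missing Patterns}
\subsection{A Distributionally Robust Formulation with Block Constraints}
Let $N_S$ be the number of rows with $S\subseteq O_t$, and let $\hat\Sigma^S$ be the average of $z_Sz_S^T$ over these rows. Let $\cO$ be the set of distinct nonempty masks in the sample. Put
\[
\ell=\log\frac{2m(m+1)}\alpha,\qquad r_{ij}=B^2\sqrt{\frac{2\ell}{N_{\{i,j\}}}},\qquad
\eta_S=\frac{16|S|B^2}{N_S}\log\frac{2m|\cO|}\alpha .
\]
The uncertainty set $\cR$ consists of all $M\succeq0$ with diagonal entries at most $B^2$ such that
\begin{align}
|M_{ij}-\hat\Sigma^{\{i,j\}}_{ij}|&\le r_{ij} &&\text{whenever }N_{\{i,j\}}>0,\label{eq:box}\\
M_S&\preceq2\hat\Sigma^S+\eta_SI &&\text{for every }S\in\cO.\label{eq:cap}
\end{align}
Constraint \eqref{eq:box} is the RIFLE box with Hoeffding radii. We make two additions. Positive semidefiniteness is imposed on the joint matrix of $(y,x)$, and each observed block is bounded above by \eqref{eq:cap}. The factor $2$ in \eqref{eq:cap} does not affect the rate. What matters is that $\eta_S$ has order $1/n$, whereas $r_{ij}$ has order $n^{-1/2}$.

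\subsection{Block-Constrained RIFLE for Ridge Regression}
\begin{algorithm}[H]
\caption{Block-constrained RIFLE}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the incomplete data, $B$, $\lambda$, $\alpha$.
\State Form $\cR$. If it is empty, return $(\hat\theta,U)=(0,0)$.
\State Find a maximizer $\hat M$ of $g$ over $\cR$.
\State Return $\hat\theta=(C_{\hat M}+\lambda I)^{-1}b_{\hat M}$ and $U=g(\hat M)$.
\end{algorithmic}
\end{algorithm}
The inequality $g(M)\ge t$ is equivalent to
$\left(\begin{smallmatrix}-t&b_M^T\\ b_M&C_M+\lambda I\end{smallmatrix}\right)\succeq0$. Since $|\cO|\le n$, line 3 is a semidefinite program of size polynomial in $n$ and $d$. The derivative of $g$ at $\hat M$ in the direction $M-\hat M$ is $L(\hat\theta,M)-L(\hat\theta,\hat M)$, and it is nonpositive for $M\in\cR$. Hence
\begin{equation}\label{eq:saddle}
U=\max_{M\in\cR}L(\hat\theta,M)=\min_\theta\max_{M\in\cR}L(\theta,M),
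\end{equation}
so $U$ is the robust training loss. The same argument applies with $\cC$ in place of $\cR$.

\subsection{Performance Guarantees}
\begin{theorem}\label{thm:upper}
For every $\pi$, every $P\in\cP_B$ and every $n$, Algorithm~\ref{alg} has the following properties.

\textbf{(a) Validity:} With probability at least $1-\alpha$, even conditionally on the masks,
\[
L(\hat\theta,\Sigma)\le\bar L(\hat\theta)\le U .
\]

\textbf{(b) Rate:} If $v<0$, there is $A=A(\Sigma,\pi,B,\lambda)$ such that, with probability at least $1-2\alpha$,
\[
\lambda\|\hat\theta-\theta^\circ\|^2\le U-v\le A\tau^\gamma,\qquad \|\hat M-\Sigma\|_G\le A\tau^{1/2}.
\]

\textbf{(c) Entrywise missingness:} If entries are missing independently with probability $p<1$, then with probability at least $1-2\alpha$,
\[
L(\hat\theta,\Sigma)\le U\le\min_\theta L(\theta,\Sigma)+4B^2(1+\|\theta^\circ\|_1)^2\sqrt{\frac{\ell}{n(1-p)^2}} .
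\]
\end{theorem}

Taking $\alpha=n^{-2}$ in (b) and applying the Borel--Cantelli lemma gives almost sure consistency. Part (c) is a routine consequence of Hoeffding's inequality. We include it for comparison with \citep{RIFLE}, whose bound calls for radii proportional to $d/\sqrt\alpha$ instead of $\sqrt{\log(d/\alpha)}$. The substance is in part (b), which cannot be improved in $n$ or $\alpha$.

\begin{theorem}\label{thm:lower}
Fix any $\pi$ and any $\Sigma\succeq0$ with $v<0$, and let $B^2>(d+7)\max_j\Sigma_{jj}$. There are a distribution $P\in\cP_B$ with second moment $\Sigma$ and a constant $a>0$ such that, for all $n$ and $\alpha$, every $\alpha$-valid procedure satisfies
\[
\Pr\nolimits_P\big(U\ge v+a\tau^\gamma\big)\ge1/2 .
\]
\end{theorem}

The distribution $P$ does not depend on $n$ or $\alpha$. The bound therefore applies even to valid procedures designed for this particular $P$.

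\begin{remark}[Boxes are not enough]\label{rem:box}\normalfont
Take the masks $\{0,1\}$ and $\{1,2\}$, and let $\Sigma$ be the Gram matrix of $z_0=e_1+e_2$ and $z_1=z_2=e_1$. Then $\cC=\{\Sigma\}$. Replacing $z_2$ by $e_1-te_2$ changes the observable entries by at most $t^2$ and raises $g$ by $2t/(2+\lambda)+O(t^2)$. So whenever a box contains the true entries with a margin of order $n^{-1/2}$, its certificate has a gap of order at least $n^{-1/4}$, even if $M\succeq0$ is imposed. By Theorem~\ref{thm:class}, Algorithm~\ref{alg} has gap $O(n^{-1/2})$ here.
\end{remark}

\section{The Optimal Rate of a Missing Pattern}
\subsection{The Range of the Exponent}
\begin{theorem}\label{thm:range}
Let $d\ge2$ and $\lambda>0$.

\textbf{(a)} Every instance with $v<0$ has $\gamma\ge2^{1-d}$. If $G$ is chordal, then $\gamma\ge1/4$. If some completion is positive definite, then $\gamma=1/2$.

\textbf{(b)} There is an instance with $\gamma=2^{1-d}$ in which each row reveals two coordinates and every $\Sigma_S$, $S\in\cS$, is positive definite.
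\end{theorem}

At a fixed confidence level, certifying to accuracy $\varepsilon$ thus takes $O(\varepsilon^{-2^{d-1}})$ samples on every instance. On some instances, this doubly exponential order is necessary.

\subsection{Patterns That Always Allow the Root-$n$ Rate}
Only the connected component of the target in $G$ affects $\omega$ (Lemma~\ref{lem:component}), so it suffices to treat connected graphs.

\begin{theorem}\label{thm:class}
Let $G$ be connected and $\lambda>0$. Then $\gamma=1/2$ for every $\Sigma$ with $v<0$ if and only if $\cS$ is of one of the following types.
\begin{enumerate}
\item[(i)] \textbf{Pairwise complete:} $G$ is complete.
\item[(ii)] \textbf{Decomposable:} $G$ is chordal and every clique of $G$ is a face.
\item[(iii)] \textbf{Cycle with a core:} $V$ is the disjoint union of a possibly empty set $H$ and a cycle $Z$ of length at least four, and the maximal faces are the sets $H\cup\{i,j\}$ with $ij$ an edge of $Z$.
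\end{enumerate}
For every other $\cS$, some $\Sigma$ has $v<0$ and $\gamma\le1/4$.
\end{theorem}

The example in \citep[Figure~1]{RIFLE} has the masks $\{0,\dots,40\}$, $\{30,\dots,80\}$ and $\{0,70,\dots,100\}$. Its graph is chordal, since each mask is glued along a subclique to the clique $\{0,30,\dots,40,70,\dots,80\}$. The graph is not complete, and the clique $\{0,30,70\}$ is not a face. By Theorems~\ref{thm:range} and~\ref{thm:class}, the worst-case exponent is exactly $1/4$.

\medskip\noindent\textbf{Limitations and Future Directions:} The rates are sharp in $n$ and $\alpha$, but we have not optimized their constants. The dependence of $A$ on $\Sigma$ cannot be removed in general (Remark~\ref{rem:uniform}). Exponents below $1/2$ require a singular $\Sigma$, although for each $n$ the slowest rate is also forced at a nearby nonsingular matrix (Remark~\ref{rem:near}). Theorem~\ref{thm:lower} supplies one hard distribution for each $\Sigma$ and needs room in $B$. For other distributions with the same $\Sigma$, higher moments may give a smaller certificate. Classification losses and mechanisms that are not MCAR remain open.

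\medskip\noindent\textbf{Conclusion:} With one extra matrix inequality per observed pattern, RIFLE certifies its test loss at the optimal rate under every MCAR mechanism. This rate lies between $n^{-1/2}$ and $n^{-2^{1-d}}$, and exactly three families of connected patterns always allow the fastest one.

\appendix
\section{A Review of Related Results}\label{app:review}
Rates for covariance estimation and regression with missing entries appear in \citep{Lou,LW,WWBS,RB}. The last of these allows blockwise patterns. In all of them the target is identified and, in fixed dimension, is estimated at the rate $n^{-1/2}$.

For variables that are never observed together, G'Sell et al.\ \citep{GST} carry out sensitivity analysis by optimizing over semidefinite completions. Partial identification bounds for combined datasets are studied in \citep{DGM,JJ}. Bordino and Berrett \citep{BB} test whether sample covariance blocks have a common completion, for general patterns, and prove optimality of their test for certain cycles. We know of no earlier result that gives the optimal rate of a risk certificate for general patterns, or that classifies patterns by this rate.

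Several ideas used here come from other work. Judging a robust method by how conservative its valid certificate is follows \citep{VEK}. Upper bounds in the semidefinite order appear in the uncertainty sets of \citep{DY}. Describing a statistical rate by a modulus of continuity goes back to \citep{DL}, and one-sided versions are used in \citep{AK}.

Lemma~\ref{lem:face} is facial reduction \citep{BW}, and its iteration is Sturm's error bound \citep{Sturm}. The chordal case of Lemma~\ref{lem:good} is essentially in \citep{DPW}. Equilibrium relations on cycles, contraction of singular edges and iterated rigid constructions appear in \citep{CG,Tan}. Tanigawa \citep{Tan} shows that one facial reduction step always suffices exactly for chordal graphs, and gives $m$-vertex graphs that need at least $\lfloor(m-1)/3\rfloor$ steps. Such step counts give upper bounds on perturbation errors, and they do not determine $\gamma$. For instance, cycles always have $\gamma=1/2$, while a pattern with a chordal graph can have $\gamma=1/4$.

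\section{Proofs of Lemmas and Theorems}\label{app:proofs}
Implied constants may depend on $\Sigma,\pi,B,\lambda$, but not on $n$, $\alpha$ or the small parameters. Diagonal entries are observable, so the matrices $M\succeq0$ with $\|M-\Sigma\|_G=O(1)$ form a bounded set, on which $g$ is Lipschitz. In particular,
\begin{equation}\label{eq:lip}
\omega(\epsilon)=O\Big(\max_{M\in\cN(\epsilon)}\dist(M,\cC)\Big).
\end{equation}
We first record a fact that is used several times.

\begin{lemma}\label{lem:proj}
Let $\Pi$ be the orthogonal projection onto $F^\perp$, where $F$ is a subspace. Suppose $M\succeq0$, $\|M\|=O(1)$, and $c^TMc=O(\delta^2)$ for each $c$ in a fixed basis of $F$. Then $\|M-\Pi M\Pi\|=O(\delta)$.
\end{lemma}
\begin{proof}
Use $\|Mc\|^2\le\|M\|\,c^TMc$ and $M-\Pi M\Pi=M(I-\Pi)+(I-\Pi)M\Pi$.
\end{proof}

\subsection{The Statistical Bounds}
\noindent\textbf{Proof of Lemma~\ref{lem:gamma}:}
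If $M\in\cC$ and $c\in\ker\Sigma_S$ for a face $S$, then $c^TMc=0$ and so $Mc=0$. Hence $\cN(0)=\cC$, and compactness gives $\omega(\epsilon)\downarrow0$ as $\epsilon\downarrow0$.

Let $M^\circ\in\cC$ attain $v$. For $t\in[0,1]$ we have $(1-t)M^\circ\in\cN(t\|\Sigma\|_G)$, and concavity gives $g((1-t)M^\circ)\ge(1-t)v$. Therefore $\omega(\epsilon)\ge|v|\epsilon/\|\Sigma\|_G$ for small $\epsilon$.

By the Tarski--Seidenberg theorem, $\omega$ is semialgebraic. A positive semialgebraic function on $(0,1]$ is asymptotic at $0$ to $c\epsilon^\beta$ with $c>0$ and $\beta$ rational \citep{DM}. The preceding bounds force $0<\beta\le1$. Set $\gamma=\beta/2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
\textbf{(a)} Condition on the masks. By Hoeffding's inequality, $\Sigma$ violates a given constraint \eqref{eq:box} with probability at most $2e^{-\ell}$. These probabilities sum to at most $\alpha/2$.

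Fix $S\in\cO$ and write $\eta=\eta_S$. If $\eta\ge|S|B^2$, then $\Sigma$ satisfies \eqref{eq:cap} trivially. Otherwise, for each of the $N_S$ rows that reveal $S$, form
\[
Y=(\Sigma_S+\eta I)^{-1/2}(z_Sz_S^T+\eta I)(\Sigma_S+\eta I)^{-1/2}.
\]
These matrices are independent, have mean $I$, and satisfy $0\preceq Y\preceq RI$ with $R=2|S|B^2/\eta$. By the matrix Chernoff bound \citep{Tropp}, their average is $\succeq I/2$ except with probability at most $|S|e^{-N_S/(8R)}\le\alpha/(2|\cO|)$. That event is exactly $\Sigma_S\preceq2\hat\Sigma^S+\eta I$.

Thus $\Sigma\in\cR$ with probability at least $1-\alpha$. Apart from $M\succeq0$, the constraints involve only observable entries, so on this event $\cC\subseteq\cR$. Now apply \eqref{eq:saddle}.

\textbf{(b)} Work on the event $\cC\subseteq\cR$. Strong convexity gives $\lambda\|\hat\theta-\theta^\circ\|^2\le\bar L(\hat\theta)-v\le U-v$.

Let $\pi_*$ be the smallest positive probability of a mask. If $n\pi_*<8\log(2^m/\alpha)$, then $\tau$ is bounded below by a constant. The claims then follow from $U\le0$ and $\|\hat M-\Sigma\|_G\le2B^2$.

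Otherwise, by the Chernoff bound, every possible mask occurs at least $n\pi_*/2$ times, except with probability at most $\alpha$. Then $r_{ij}=O(\sqrt\tau)$ for all observable entries, so $\|\hat M-\Sigma\|_G=O(\sqrt\tau)$. Also $\eta_S=O(\tau)$ for every possible nonempty mask $S$.

Choose a basis of $K$ whose members $c$ lie in $\ker\Sigma_S$ for possible masks $S$. For such a vector, $c^Tz_S=0$ almost surely. Hence $\hat\Sigma^Sc=0$, and \eqref{eq:cap} gives $c^T\hat Mc=O(\tau)$. Let $\Pi$ project onto $K^\perp$. By Lemma~\ref{lem:proj}, $\Pi\hat M\Pi$ is within $O(\sqrt\tau)$ of $\hat M$, so it lies in $\cN(O(\sqrt\tau))$. Therefore
\[
U-v\le\omega(O(\sqrt\tau))+O(\sqrt\tau)=O(\tau^\gamma).
\]

\textbf{(c)} Put $\mu=n(1-p)^2$. If $\mu<8\ell$, the claimed gap exceeds $B^2\ge-v$, and (a) suffices. Otherwise all $N_{\{i,j\}}\ge\mu/2$, except with probability at most $\frac12m(m+1)e^{-\mu/8}\le\alpha$. If also $\Sigma\in\cR$, every entry of $\hat M-\Sigma$ is at most $4B^2\sqrt{\ell/\mu}$ in absolute value. Conclude with $U\le L(\theta^\circ,\hat M)$. \qed

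\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Let $D=m+6$, and let $\xi$ be uniform on the sphere of radius $\sqrt D$ in $\R^D$. For $M\succeq0$, let $P_M$ be the law of $z=M^{1/2}\xi_{1:m}$. It has second moment $M$, and $|z_j|\le\sqrt{DM_{jj}}$. By rotation invariance, $c^Tz$ has the law of $(c^TMc)^{1/2}\xi_1$. So the marginal of $P_M$ on $S$ depends only on $M_S$. Take $P=P_\Sigma$.

Let $M^\circ$ maximize $g$ on $\cC$, let $M$ maximize $g$ on $\cN(\epsilon)$, and put $Q=\frac12(P_{M^\circ}+P_M)$. For small $\epsilon$ we have $Q\in\cP_B$. By concavity, every regressor has test loss at least $v+\omega(\epsilon)/2$ under $Q$. For an $\alpha$-valid procedure, the event $\mathcal E=\{U<v+\omega(\epsilon)/2\}$ therefore has $\Pr_Q(\mathcal E)\le\alpha$.

We now compare the marginals $P^S$ and $Q^S$ on a face $S$. If $\Sigma_S=0$, both are the point mass at $0$. Otherwise write $\Sigma_S=FF^T$, where $F$ has full column rank $r$. Because $MK=0$, the range of $M_S$ lies in that of $F$. Hence $M_S=FT^2F^T$ with $T\succ0$ and $\|T-I\|=O(\epsilon)$. So $P^S$ is the law of $F\xi_{1:r}$, and $Q^S$ is the equal mixture of this law and that of $FT\xi_{1:r}$.

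The vector $\xi_{1:r}$ has density $f(u)\propto(1-\|u\|^2/D)_+^{(D-r-2)/2}$. The exponent is at least $2$, so $\sqrt f$ is Lipschitz with compact support. With $f_T(u)=f(T^{-1}u)/\det T$, we get
\begin{equation}\label{eq:kl}
\mathrm{KL}(P^S\|Q^S)\le\chi^2(P^S\|Q^S)=\int\frac{(f-f_T)^2}{2(f+f_T)}\le\int\big(\sqrt f-\sqrt{f_T}\big)^2=O(\epsilon^2).
\end{equation}
The divergence between the laws of the whole observed sample is thus $O(n\epsilon^2)$. Take $\epsilon=c\sqrt\tau$, with $c$ a constant so small that this divergence is at most $\frac14\log(1/\alpha)$. The data processing inequality gives
\[
\Pr\nolimits_P(\mathcal E)\log(1/\alpha)-\log2\le\tfrac14\log(1/\alpha).
\]
As $\alpha\le1/16$, it follows that $\Pr_P(\mathcal E)\le1/2$. Finally, $\omega(c\sqrt\tau)/2\ge a\tau^\gamma$ by Lemma~\ref{lem:gamma}. \qed

\subsection{Stability of Completions}
Let $r$ now denote the largest rank of a completion.

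\begin{lemma}\label{lem:face}
Let the subspace $E$ contain the ranges of all completions. Consider matrices $M\succeq0$ with range in $E$ and $\|M-\Sigma\|_G\le\delta$.

(i) If $\dim E=r$, then $\dist(M,\cC)=O(\delta)$.

(ii) If $\dim E>r$, there is a fixed nonzero $\Omega\succeq0$ with range in $E$ such that $\ip\Omega M=O(\delta)$. The proper subspace $E'=E\cap\ker\Omega$ contains the ranges of all completions, and $c^TMc=O(\delta)$ for unit vectors $c\perp E'$. If $E=\R^V$, then $\Omega$ vanishes on the unobservable entries.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the affine space of symmetric matrices that have range in $E$ and the same observable entries as $\Sigma$. A linear map has a bounded right inverse on its image, so some $M_1\in\mathcal A$ has $\|M_1-M\|=O(\delta)$.

In case (i), some completion is positive definite on $E$. Mixing it into $M_1$ with weight $O(\delta)$ gives a member of $\cC$.

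In case (ii), $\mathcal A$ misses the open cone of positive definite operators on $E$. Separation gives a nonzero $\Omega\succeq0$ on $E$ with $\ip\Omega\cdot\le0$ on $\mathcal A$. This functional is bounded above on an affine space, so it is constant there. The constant is $0$, because $\Sigma\in\mathcal A$ and $\Sigma\succeq0$. Hence $\ip\Omega M=\ip\Omega{M-M_1}=O(\delta)$, and $\Omega N=0$ for all $N\in\cC$. The bound on $c^TMc$ holds because $(E')^\perp=E^\perp\oplus\operatorname{range}\Omega$. If $E=\R^V$, the unobservable entries vary freely in $\mathcal A$, so $\Omega$ vanishes on them.
\end{proof}

The next lemma saves one square root near matrices of rank two.

\begin{lemma}\label{lem:plane}
Suppose that $G$ is connected, $m\ge3$, and $\Sigma_{\{i,j\}}\succ0$ for every edge. Suppose also that $M\succeq0$, $\|M-\Sigma\|_G=O(\delta)$, and the third largest eigenvalue of $M$ is $O(\delta)$. Then $\dist(M,\cC)=O(\delta)$.
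\end{lemma}
\begin{proof}
Truncating the spectrum moves $M$ by $O(\delta)$ to the Gram matrix of vectors in $\R^2$. Their lengths, and their unsigned angles along edges, are within $O(\delta)$ of those prescribed by $\Sigma$. Here we use that the prescribed lengths are positive and the prescribed angles lie in $(0,\pi)$.

Fix a spanning tree. Each choice of signs for the angles on its edges determines one planar Gram matrix with exactly the prescribed lengths and tree angles. Thus $M$ is within $O(\delta)$ of a member $N$ of a fixed finite family, and $\|N-\Sigma\|_G=O(\delta)$. For small $\delta$, finiteness forces $\|N-\Sigma\|_G=0$.
\end{proof}

\begin{lemma}\label{lem:good}
If $\cS$ is of type (i), (ii) or (iii) in Theorem~\ref{thm:class}, then $\dist(M,\cC)=O(\epsilon)$ for $M\in\cN(\epsilon)$.
\end{lemma}
\begin{proof}
Type (i) is immediate.

\emph{Type (ii).} Since $G$ is chordal, its vertices can be ordered so that the earlier neighbors $A_j$ of each $j$ form a clique. Let $\beta^j$ be least-squares coefficients of variable $j$ on $A_j$ under $\Sigma$, and let $\sigma_j^2$ be the mean squared residual. Define vectors recursively by $z_j=\sum_{i\in A_j}\beta^j_iz_i+\sigma_je_j$. By induction their Gram matrix is a completion, and its rank is $\#\{j:\sigma_j>0\}$.

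Each $j$ with $\sigma_j=0$ gives the null vector $(-\beta^j,1)$ on the face $A_j\cup\{j\}$. These vectors form a triangular system, so they are independent. Hence $\dim K^\perp=r$, and Lemma~\ref{lem:face}(i) applies with $E=K^\perp$.

\emph{Type (iii) with $H=\emptyset$.} We use induction on the length of the cycle, starting from the triangle, which has type (i).

If some $\Sigma_{jj}=0$, row $j$ of $M$ vanishes. Deleting it leaves a path, which has type (ii). So assume that the diagonal of $\Sigma$ is positive.

If some $\Sigma_{\{j,j+1\}}$ is singular, the Gram vectors of both $\Sigma$ and $M$ satisfy one relation $z_{j+1}=\kappa z_j$ with $\kappa\ne0$. Delete $j+1$ and join $j$ to $j+2$. The relation transfers the entry bound and any null vector from the edge $\{j+1,j+2\}$ to the new edge. So the remaining submatrix of $M$ lies in $\cN(O(\epsilon))$ for the shorter cycle. By induction it is within $O(\epsilon)$ of a completion, which we extend by the same relation.

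In the remaining case all edge blocks are positive definite. If $r=m$, use Lemma~\ref{lem:face}(i). Otherwise take $\Omega$ from Lemma~\ref{lem:face}(ii) with $E=\R^V$. Since $\Omega\Sigma=0$, the Gram vectors of $\Sigma$ satisfy
\[
\Omega_{j,j-1}z_{j-1}+\Omega_{jj}z_j+\Omega_{j,j+1}z_{j+1}=0 .
\]
If $\Omega_{j,j-1}=0$, independence of $z_j,z_{j+1}$ makes row $j$ vanish. This propagates around the cycle and gives $\Omega=0$, a contradiction. So all edge entries of $\Omega$ are nonzero, and a vector in $\ker\Omega$ is determined by two consecutive coordinates. Hence $\dim\ker\Omega\le2$. By the Courant--Fischer theorem, the third eigenvalue of $M$ is $O(\epsilon)$, and Lemma~\ref{lem:plane} applies.

\emph{Type (iii) in general.} Choose $H_0\subseteq H$ maximal with $\Sigma_{H_0}\succ0$. Put $\Psi(M)=M_{VH_0}M_{H_0}^{-1}M_{H_0V}$, which is $0$ if $H_0$ is empty. All entries in the rows of $H$ are observable, so $\Psi(M)=\Psi(\Sigma)+O(\epsilon)$.

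The Schur complements $M'=(M-\Psi(M))_Z$ and $\Sigma'=(\Sigma-\Psi(\Sigma))_Z$ are positive semidefinite, and they differ by $O(\epsilon)$ on the observable entries of the cycle. A null vector $c$ of an edge block $\Sigma'_{\{i,j\}}$ extends to a null vector of $\Sigma_{H_0\cup\{i,j\}}$. That vector is annihilated by $M$, so $M'c=0$. By the previous case, $M'$ is within $O(\epsilon)$ of a completion $N'$ of $\Sigma'$.

The matrix $\Sigma-\Psi(\Sigma)$ vanishes on the rows of $H$, so $M-\Psi(M)$ is $O(\epsilon)$ there. Hence $\Psi(\Sigma)+(0\oplus N')$ lies in $\cC$ and is within $O(\epsilon)$ of $M$.
\end{proof}

\begin{lemma}\label{lem:component}
Delete from $G$ any set of features with $\Sigma_{jj}=0$, and let $V'$ be the component of $0$ in what remains. Restricting the instance to $V'$ changes neither $v$ nor $\omega$.
\end{lemma}
\begin{proof}
Let $\cN'$ refer to the restricted instance. If $M\in\cN(\epsilon)$, then $M_{V'}\in\cN'(\epsilon)$ and $g(M)\le g(M_{V'})$. Conversely, apart from deleted features, each face lies inside $V'$ or outside it. So for $M'\in\cN'(\epsilon)$, the matrix $M'\oplus\Sigma_{V\setminus V'}$ lies in $\cN(\epsilon)$, and it has the same value of $g$ as $M'$.
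\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:range}(a):}
If a completion is positive definite, apply Lemma~\ref{lem:face}(i) and \eqref{eq:lip}.

Suppose $G$ is chordal and $M\in\cN(\epsilon)$. Every null vector $c$ of a clique block of $\Sigma$ has $c^TMc=O(\epsilon)$. By Lemma~\ref{lem:proj}, $M$ is within $O(\sqrt\epsilon)$ of a positive semidefinite matrix that annihilates all these vectors. Apply Lemma~\ref{lem:good} to the family of all cliques of $G$, which has the same completions. This gives $\omega(\epsilon)=O(\sqrt\epsilon)$, so $\gamma\ge1/4$.

For the general bound, Lemma~\ref{lem:component} lets us assume that $G$ is connected and all $\Sigma_{jj}>0$. We may also assume $m\ge3$, since otherwise $G$ is complete. Iterating Lemma~\ref{lem:face}(ii) gives subspaces
\[
K^\perp=E_0\supsetneq E_1\supsetneq\dots\supsetneq E_s,\qquad \dim E_s=r,\qquad s\le m-\dim K-r .
\]
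For $M_0\in\cN(\epsilon)$, let $M_j=\Pi_jM_{j-1}\Pi_j$, where $\Pi_j$ projects onto $E_j$. Lemmas~\ref{lem:proj} and~\ref{lem:face} give $\|M_j-M_0\|=O(\epsilon^{2^{-j}})$ by induction, and then $\dist(M_0,\cC)=O(\epsilon^{2^{-s}})$. We claim that
\begin{equation}\label{eq:sharp}
\dist(M_0,\cC)=O(\delta),\qquad \delta=\epsilon^{2^{3-m}} .
\end{equation}
This is clear if $s\le m-3$. Otherwise $\dim K+r\le2$. If $r=1$, the edges of a spanning tree give $m-1\ge2$ independent vectors in $K$, which is impossible. So $r=2$, $K=0$ and $s=m-2$.

In that case $M_{s-1}$ is within $O(\delta)$ of $M_0$. By Lemma~\ref{lem:face}(ii), its quadratic form is $O(\delta)$ on unit vectors of $E_s^\perp$, a subspace of codimension two. Its third eigenvalue is therefore $O(\delta)$. Since $K=0$, all edge blocks are positive definite, and Lemma~\ref{lem:plane} proves \eqref{eq:sharp}. By \eqref{eq:lip}, $2\gamma\ge2^{3-m}$, that is, $\gamma\ge2^{1-d}$. \qed

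\subsection{Instances with Slow Rates}
An unstable completion slows the rate only if it changes the ridge value. The following rescaling gives control over this value.

\begin{lemma}\label{lem:scale}
Let $q_0,\dots,q_d$ be vectors whose sum $\rho$ satisfies $\ip{q_j}\rho<0$ for all $j\ge1$. Put $w_0=-1$ and $w_j=(-\ip{q_j}\rho/\lambda)^{1/2}$. For any family of vectors $q'$, define
\[
M(q')_{ij}=\frac{\ip{q_i'}{q_j'}}{w_iw_j},\qquad \Phi(q')=\Big\|\sum_iq_i'\Big\|^2-\|q_0'\|^2 .
\]
With $\Sigma=M(q)$, we have
\[
\Phi(q')-\Phi(q)-O\big(\|M(q')-\Sigma\|^2\big)\le g(M(q'))-g(\Sigma)\le\Phi(q')-\Phi(q).
\]
\end{lemma}
\begin{proof}
Let $\theta=(w_1,\dots,w_d)$, so that $L(\theta,M(q'))=\Phi(q')+\lambda\|\theta\|^2$. Coordinate $j$ of $(C_\Sigma+\lambda I)\theta-b_\Sigma$ is $\ip{q_j}\rho/w_j+\lambda w_j=0$. The claim now follows from
$0\le L(\theta,M)-g(M)\le\lambda^{-1}\|(C_M+\lambda I)\theta-b_M\|^2$.
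\end{proof}

Every positive semidefinite matrix has the form $M(q')$. Also, $\omega(\epsilon)>0$ implies $v<0$, because $g\le0$. So we need not check the condition $v<0$ in the constructions below.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:range}(b):}
For $d=2$, observe all pairs and take any $\Sigma\succ0$ with $b_\Sigma\ne0$. Now let $k=d-2\ge1$.

\emph{The instance.} In $\R^3$, put $a_j=e_1$ for odd $j$ and $a_j=e_2$ for even $j$. Define
\[
u_0=(1,1,1),\qquad u_j=u_{j-1}+a_j\quad(1\le j\le k).
\]
The $d+1$ variables correspond to $e_1,e_2,u_0,\dots,u_k$, with $u_k$ as the target. The masks are the three pairs in $\{e_1,e_2,u_0\}$, together with $\{u_j,u_{j-1}\}$ and $\{u_j,a_j\}$ for $1\le j\le k$. Each of these pairs is linearly independent, so $K=0$.

The completion is unique. Indeed, once the Gram matrix of the vectors before $u_j$ is fixed, the observable entries force $\|u_j-u_{j-1}-a_j\|^2=0$. Rescaling the variables preserves both uniqueness and $K=0$.

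The vectors $u_{j-1},e_1,e_2$ are independent. So the plane spanned by $u_{j-1}$ and $a_j$ has a unit normal $\nu_j$ with $\ip{\nu_j}{a_{j+1}}>0$. Apply Lemma~\ref{lem:scale} with $q_0=-Tu_k$ and the feature vectors $\beta a_{k+1},a_k,u_0,\dots,u_{k-1}$. The number $\ip\rho{\nu_k}$ does not depend on $T$, and we choose $\beta\in\{1,2\}$ to make it nonzero. Every feature vector has positive inner product with $u_k$, so the hypothesis of the lemma holds for a large fixed $T$. By uniqueness, $v=g(\Sigma)$.

\emph{The perturbation.} Keep $e_1,e_2$ fixed. Rotate $u_0$ to a vector $u_0'=u_0+O(\epsilon)$ with $\ip{u_0'-u_0}{a_1}=\epsilon$. Suppose inductively that
\[
\|u_{j-1}'\|=\|u_{j-1}\|,\qquad u_{j-1}'=u_{j-1}+O(t),\qquad t:=\ip{u_{j-1}'-u_{j-1}}{a_j}\asymp\epsilon^{2^{1-j}},\quad t>0 .
\]
Let $\Gamma$ be the Gram matrix of $(u_{j-1},a_j)$. That of $(u_{j-1}',a_j)$ is $\Gamma+tJ$, where $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The original inner products of $u_j$ with these two neighbors form the vector $\Gamma\mathbf 1$.

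In the span of $u_{j-1}'$ and $a_j$, the vector with inner products $\Gamma\mathbf 1$ has coefficients $(\Gamma+tJ)^{-1}\Gamma\mathbf 1$. It equals $u_j+O(t)$, and its squared length is
\[
\mathbf 1^T\Gamma(\Gamma+tJ)^{-1}\Gamma\mathbf 1=\|u_j\|^2-2t+O(t^2).
\]
Add a normal component to restore the length $\|u_j\|$. This gives
\[
u_j'=u_j\pm\sqrt{2t}\,\nu_j+O(t),
\]
with the original length and the original inner products with both neighbors. For $j<k$ take the plus sign, which continues the induction. For $j=k$ take the sign that increases $\|\rho\|^2$ to first order.

Let $q'$ be the perturbed family, scaled as before, and put $s=\epsilon^{2^{-k}}$. Observable entries have changed only in the initial triangle, so $M(q')\in\cN(O(\epsilon))$. All feature vectors have moved by $O(s^2)$, while $q_0$ has moved by order $s$ along $\nu_k$ and kept its length. Hence $\Phi(q')-\Phi(q)\ge cs$ for some $c>0$. Lemma~\ref{lem:scale} gives $\omega(O(\epsilon))\ge cs-O(s^2)$. So $\gamma\le2^{-k-1}=2^{1-d}$, and part (a) gives equality. \qed

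\medskip
Call $\cS$ \emph{slow} if some $\Sigma$ and $c>0$ satisfy $\omega(\epsilon)\ge c\sqrt\epsilon$ for all small $\epsilon$. We exhibit one slow configuration, and then find it inside every pattern not listed in Theorem~\ref{thm:class}.

\begin{lemma}\label{lem:base}
Suppose $V=W\cup\{e\}$, where $W$ is a clique that is not a face, and $e\notin W$ is adjacent to some but not all vertices of $W$. Then $\cS$ is slow, whichever vertex is the target.
\end{lemma}
\begin{proof}
Choose $a,u\in W$ with $a$ adjacent to $e$ and $u$ not adjacent to $e$. Write $W'=W\setminus\{a\}$. Let $h$ and $q_i$, $i\in W'$, be orthonormal. Set $s_i=-1$ for $i\in W'$, except that $s_0=|W|$ if $0\in W'$. Let $\sigma=\sum_{i\in W'}s_i$, so that $\sigma=2$ if $0\in W'$ and $\sigma<0$ otherwise. Put
\[
\kappa=2\ \text{ if }0=e,\qquad \kappa=\tfrac12\ \text{ if }0=a,\qquad \kappa=-1\ \text{ if }0\in W' .
\]
For a small fixed $\delta>0$, define
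\[
q_a=\frac1{\kappa-1}\sum_{i\in W'}q_i,\qquad \rho=\delta\Big(h+\sum_{i\in W'}s_iq_i\Big),\qquad q_e=\rho-\kappa q_a .
\]
Then $\sum_{i\in W}q_i=\kappa q_a$, so $\rho$ is the sum of all the $q_i$. Moreover,
\[
\ip{q_i}\rho=\delta s_i\ \ (i\in W'),\qquad \ip{q_a}\rho=\frac{\delta\sigma}{\kappa-1},\qquad \ip{q_e}\rho=-\frac{\delta\sigma\kappa}{\kappa-1}+O(\delta^2).
\]
In each of the three cases, these numbers are negative at every vertex other than $0$. So Lemma~\ref{lem:scale} applies.

Let $M(q')$ be a completion. Since $W$ is a clique, $\sum_{i\in W}q_i'=\kappa q_a'$. Since $ae$ is an edge, $\|\kappa q_a'+q_e'\|=\|\rho\|$. Hence $\Phi(q')=\Phi(q)$, and Lemma~\ref{lem:scale} gives $v=g(\Sigma)$.

Up to scaling, the $q_i$ satisfy only one linear relation, and its support is $W$. No face contains $W$, so $K=0$.

Now replace $q_u$ by $q_u+th$. All neighbors of $u$ lie in $W$, and their vectors are orthogonal to $h$. The only observable entry that changes is $(u,u)$, and it changes by $O(t^2)$. Meanwhile $\Phi$ increases by at least $2\delta t$. Thus $\omega(O(t^2))\ge2\delta t-O(t^2)$.
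\end{proof}

Let $V_0,\dots,V_{d'}$ be disjoint nonempty subsets of $V$, each connected in $G$, with $0\in V_0$. They define a \emph{minor} $\cS'$ of $\cS$, whose faces are the sets $\{k:S\cap V_k\ne\emptyset\}$ for $S\in\cS$.

\begin{lemma}\label{lem:minor}
If a minor of $\cS$ is slow, then so is $\cS$.
\end{lemma}
\begin{proof}
Let primes refer to a slow instance of the minor. Define a linear map $z=Jz'$ as follows: $z_i=z_0'$ on $V_0$, $z_i=|V_k|^{-1/2}z_k'$ on $V_k$ for $k\ge1$, and $z_i=0$ elsewhere. Take $\Sigma=J\Sigma'J^T$.

If $c$ is a null vector of $\Sigma$ supported on a face, then $J^Tc\in K'$. It follows that $J\cN'(\epsilon)J^T\subseteq\cN(\epsilon)$. In any completion of $\Sigma$, the Gram vectors vanish outside the sets $V_k$ and agree along the edges inside each $V_k$. Since the $V_k$ are connected, $\cC=J\cC'J^T$.

Let $R(M)=M_{00}+g(M)$ be the minimal penalized squared error, and let $\kappa=|V_0|-1$. For $k\ge1$, spreading a coefficient evenly over $V_k$ is optimal and leaves the penalty unchanged. A total coefficient $t$ on the $\kappa$ copies of the target costs $\lambda t^2/\kappa$. Hence
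\[
R(JM'J^T)=\min_t\Big\{(1-t)^2R(M')+\frac{\lambda t^2}\kappa\Big\}=\frac{\lambda R(M')}{\lambda+\kappa R(M')},
\]
and the last expression is also correct for $\kappa=0$. As a function of $R(M')\ge0$, it has a derivative that is bounded below by a positive constant on bounded sets. The entry $M'_{00}$ is constant on $\cC'$ and moves by at most $\epsilon$ on $\cN'(\epsilon)$. Therefore $\omega(\epsilon)\ge c\,\omega'(\epsilon)-O(\epsilon)$ for some $c>0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:class}:}
For types (i)--(iii), Lemma~\ref{lem:good} and \eqref{eq:lip} give $\gamma=1/2$. Suppose that $\cS$ is of none of these types. We show that it is slow.

\emph{Case 1: some clique is not a face.} Extend it to a maximal clique $W$, which is not a face either. Since $G$ is not complete, $W\ne V$. By maximality, no vertex outside $W$ is adjacent to all of $W$.

If $0\in W$, connectivity gives a vertex $e\notin W$ with a neighbor in $W$. Keep only $W\cup\{e\}$. If $0\notin W$, take a shortest path from $0$ to $W$, and let $V_0$ consist of its vertices outside $W$. Only the last of these has neighbors in $W$. Keep $V_0$ as one part and the vertices of $W$ as singletons. In both situations the minor satisfies Lemma~\ref{lem:base}, so $\cS$ is slow by Lemma~\ref{lem:minor}.

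\emph{Case 2: every clique is a face.} Since $\cS$ is not of type (ii), $G$ has a chordless cycle $Z$ of length at least four. Since $\cS$ is not of type (iii), some vertex $e\notin Z$ has a non-neighbor $u\ne e$.

Split $Z$ into three nonempty arcs, taking $\{u\}$ as one of them if $u\in Z$. Form the minor whose parts are these arcs and the remaining singletons, with the part containing $0$ as target. Its graph is connected. It is not complete, because $e$ and $u$ remain non-adjacent. The three arcs form a clique. They do not form a face, because $Z$ contains no three pairwise adjacent vertices. This minor is slow by Case 1, and hence so is $\cS$. \qed

\subsection{Remarks on Uniformity}
\begin{remark}\label{rem:uniform}\normalfont
No procedure has a gap that tends to zero uniformly in $\Sigma$ for every mechanism. Let $d=3$ and $B=4$, and observe all pairs except $\{0,3\}$. Let $\Sigma$ be the Gram matrix of $z_1=e_1$, $z_2=e_1+te_2$ and $z_0=z_3=e_2$. For $t>0$ the completion is unique, and $v\le-1/(1+\lambda)$.

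Replacing $z_0$ by $e_3$ gives a matrix $M$ with $g(M)=0$. The only observable block that changes is $\{0,2\}$, and both versions of it tend to $I$ as $t\to0$. So for fixed $n$, the observed samples under $P_\Sigma$ and $P_M$ have total variation distance $o(1)$. Under $P_\Sigma$, every $\alpha$-valid procedure therefore has $U-v\ge1/(1+\lambda)$ with probability at least $1-\alpha-o(1)$.
\end{remark}

\begin{remark}\label{rem:near}\normalfont
Let $\Sigma$ be the matrix of Theorem~\ref{thm:range}(b), and fix $n$ and $\alpha$. Its observable blocks are positive definite. Hence the law of the observed sample under $P_{\Sigma+tI}$ converges in total variation to that under $P_\Sigma$ as $t\downarrow0$. Since $K=0$, the benchmark of $\Sigma+tI$ is at most $v+\omega(t)$. So for small $t>0$, at the nonsingular matrix $\Sigma+tI$, every $\alpha$-valid procedure has gap at least $\frac a2\tau^{2^{1-d}}$ with probability at least $1/3$.
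\end{remark}

\end{document}
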